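# Universally Consistent Estimation of Derivatives of Every Order of a Regression Function Using B-Splines

Claude

*Autonomous unpublished manuscript*

We study the estimation of derivatives of a multivariate regression function from i.i.d. data when nothing is assumed about the design distribution. For each $k$ we construct one strongly universally consistent spline estimator with the following property. On the region where the regression function has locally bounded derivatives up to order $k$, every linear differential operator of order at most $k$, applied to the estimate, converges almost everywhere to the right limit, provided that the operator is well defined and identified under the design. The estimator uses neither the design distribution nor the operator.

Both provisos are necessary, even if the design is known. Hence every derivative that can be estimated over this smoothness class can be estimated universally. We also show that the corresponding statement for continuously differentiable regression functions is false.

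*AMS subject classifications:* 62G08, 62G20, 28A15.

*Key words and phrases:* B-splines; derivative estimation; identifiability; least squares; singular design; universal consistency.

## 1. INTRODUCTION

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$ with $EY^2<\infty$. Write $\mu$ for the law of $X$ and $m(x)=E(Y\mid X=x)$. Estimators $m_n$ are **strongly universally consistent** if $\int|m_n-m|^2\,d\mu\to0$ a.s. for all such distributions. Kohler (1999) obtained this property for least squares splines. Their advantage over partitioning estimates is that they are smooth.

A smooth estimate can be differentiated. We ask whether its derivatives can be made consistent as well, still without conditions on $\mu$. There are two obstacles. A function with bounded derivatives of order $k$ need have them only Lebesgue-almost everywhere, while $\mu$ may be singular. Moreover, the data determine $m$ only $\mu$-almost everywhere, which may not determine a given derivative. We prove that there is no further obstacle.

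Fix $k\in\mathbb N$. Let $W=W^{k,\infty}(\mathbb R^d)$ be the space of functions whose derivatives of orders $0,\dots,k-1$ are bounded and Lipschitz. Put

$$\|f\|=\max_{|\alpha|\le k}\|\partial^\alpha f\|_\infty,\qquad W(R)=\{f\in W:\|f\|\le R\}.$$

Each $W(R)$ is compact under locally uniform convergence. For $f\in C^k$ let $Jf=(\partial^\alpha f)_{|\alpha|\le k}$, and let $N$ be the length of this vector. An **operator** is an expression

$$\mathcal Df(x)=a(x)\cdot Jf(x)=\sum_{|\alpha|\le k}a_\alpha(x)\,\partial^\alpha f(x) \tag{1}$$

with bounded Borel coefficients. The coefficients may depend on $\mu$.

We call $\mathcal D$ **well defined** under $\mu$ if

$$g_i\in W(1)\cap C^k,\quad \|g_i\|_\infty\to0\quad\Longrightarrow\quad\int w\,\mathcal Dg_i\,d\mu\to0\ \text{ for all }w\in L_1(\mu). \tag{2}$$

In this case, for $f\in W$, take $f_i\in C^k$ with $\sup_i\|f_i\|<\infty$ and $f_i\to f$ uniformly. By (2), $\mathcal Df_i$ has a weak limit in $L_2(\mu)$ which does not depend on the sequence. We denote it by $\mathcal Df$. It is linear in $f$ and bounded by a constant times $\|f\|$. Taking mollifications for the $f_i$ shows that (1) holds at $\mu$-almost every point where $f$ is $k$ times differentiable.

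A well defined operator is **admissible** under $\mu$ if it is also identified, that is,

$$f\in W,\quad f=0\ \ \mu\text{-a.e.}\quad\Longrightarrow\quad \mathcal Df=0\ \ \mu\text{-a.e.} \tag{3}$$

Admissibility is preserved by sums and by multiplication with bounded Borel functions. The following examples are verified in Appendix A.

**Example 1** (Densities, manifolds, partial effects). Let $X=\Psi(A,Z)$, where $Z$ is any random vector and $A$ takes values in an open subset of $\mathbb R^r$ and has a conditional density given $Z$. Assume that $\Psi$ is Borel, injective, and $C^k$ in its first argument with bounded derivatives of orders $1,\dots,k$. Then

$$\mathcal Df(\Psi(t,z))=\partial_t^\beta\,[f(\Psi(t,z))],\qquad|\beta|\le k,$$

defines an admissible operator. In particular, every operator is admissible if $X$ has a density. The example also covers partial effects in the presence of arbitrary control variables, and tangential derivatives on a $C^k$ manifold. If such a law $\mu'$ is only one component of a mixture $\mu$, then $\mathcal D$ multiplied by the indicator of $\{d\mu'/d\mu>0\}$ is admissible under $\mu$.

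**Example 2** (Identification by rare observations). Let $d=k=2$, and let $\mathcal D=\partial_1\partial_2$ on the segment $[0,1]\times\{0\}$ and $\mathcal D=0$ elsewhere. If $\mu$ is uniform on the segment, $\mathcal D$ is well defined but not identified. Now move part of the mass to atoms in $(0,1)^2$ which accumulate at every point of the segment. Then $\mathcal D$ is admissible, however quickly the weights of the atoms decrease.

**Example 3** (Second derivatives without tangent directions). There is a product $\mu$ of two singular measures on $[0,1]$ with the following properties. For $k=1$, no nonzero operator $a_1\partial_1+a_2\partial_2$ is well defined. For $k=2$, the operator $\partial_1\partial_2$ is admissible.

The last two examples show why higher orders are difficult. Admissibility can depend on parts of $\mu$ that remain unseen for an arbitrarily long time, and it is not described by a field of tangent spaces. Our estimator does not try to determine which operators are admissible.

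### 1.1. Discussion of Related Work

Universal consistency for $m$ itself goes back to Stone (1977); see Györfi *et al.* (2002). Greblicki *et al.* (1984) proved distribution-free pointwise consistency of kernel estimates, and Lemma 2 below is a version of their differentiation lemma.

The classical results on derivatives require a design density that is bounded away from zero on the region of interest; see Stone (1982) and Dony *et al.* (2006). Mukherjee *et al.* (2010) and Aswani *et al.* (2011) estimate gradients for regular designs on manifolds. These papers also obtain rates. If $m$ is smoother than the order being estimated, consistency can be derived from a compact embedding, as in Gallant and White (1992). That argument does not reach order $k$ in $W$. We know of no earlier result covering derivatives of every order under an arbitrary design.

For $k=1$, condition (2) is the continuity property of derivations in Weaver (2000). Alberti, Bate, and Marchese (2025) characterize the closable directional derivatives through the decomposability bundle of Alberti and Marchese (2016); see also Arroyo-Rabasa *et al.* (2026). We do not use these results. However, inequality (12) below is an analogue of the approximation of flat chains by normal currents used in that theory.

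Three further ideas are borrowed. Using the least smoothness norm compatible with the data follows Donoho (1988). Sets of possible Taylor polynomials of all functions fitting given data are central to Fefferman (2005). The proof of Theorem 3 adds perturbations in the manner of Alberti (1991). The main new ingredient is the selection rule analysed in Lemma 1, together with the uniform differentiation result of Lemma 3.

### 1.2. Organization of the Paper

Section 2 contains the estimators and the consistency theorems, and Section 3 the converse results. Four lemmas are proved in Section 4, and the theorems in Sections 5 and 6. The Appendix treats the examples and states the facts from measure theory that we use.

## 2. UNIVERSALLY CONSISTENT ESTIMATES OF DERIVATIVES

Throughout, $S(x,r)$ is the closed Euclidean ball with centre $x$ and radius $r$, and $c$ denotes constants that may change from line to line. For $j\in\mathbb N$ set

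$$h_j=2^{-j},\qquad\delta_j=h_j^{k+1},\qquad K_j(y)=(1+|y|^2/h_j^2)^{-d}.$$

Let $B$ be the tensor product B-spline with degree $k+2$ and knots $0,1,\dots,k+3$ in each variable. The spline approximation of level $j$ is

$$Q_jf(x)=\sum_{i\in\mathbb Z^d}f(\delta_ji)\,B(x/\delta_j-i).$$

The derivative $\partial^\alpha Q_jf(x)$ is a convex combination of difference quotients of $f$ of order $\alpha$ and step $\delta_j$, taken within distance $c\delta_j$ of $x$. This is the differentiation formula for B-splines (de Boor (1978)). Hence $Q_jf\in C^{k+1}$ and

$$\begin{gathered}\|Q_jf\|\le\|f\|,\qquad \|\partial^\alpha(Q_jf-f)\|_\infty\le c\,\delta_j\|f\|\quad(|\alpha|<k),\\ \|\partial^\alpha Q_jf\|_\infty\le2\|f\|/\delta_j\quad(|\alpha|=k+1).\end{gathered} \tag{4}$$

For $n\ge8$ put

$$R_n=\lceil\ln n\rceil,\qquad j_n=\lfloor\log_2\ln n\rfloor,\qquad\gamma=\frac1{8d+5},\qquad\tau_n=n^{-\gamma/2}.$$

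We define an estimate $z_n(x)\in\mathbb R^N$ of the vector of derivatives of $m$ at $x$. If $|x|>\ln n$, set $z_n(x)=0$. Otherwise proceed in four steps.

*Step 1: local least squares.* For $R=1,\dots,R_n$ let

$$L_{n,R}(f,x)=\frac1n\sum_{i=1}^n\Big(\frac1R-|X_i-x|\Big)_+|f(X_i)-Y_i|^2,$$

$$\mathcal F_{n,R}(x)=\Big\{f\in W(R):L_{n,R}(f,x)\le\min_{g\in W(R_n)}L_{n,R}(g,x)+\tau_n\Big\}.$$

Let $\hat R=\hat R_n(x)$ be the smallest $R$ for which this set is nonempty. It is nonempty for $R=R_n$.

*Step 2: possible derivatives at each level.* For $j\le j_n$ let

$$\Lambda_{n,j}f(x)=\frac{\sum_{i=1}^nK_j(X_i-x)\,J(Q_jf)(X_i)}{\sum_{i=1}^nK_j(X_i-x)},\qquad C_{n,j}=\{\Lambda_{n,j}f(x):f\in\mathcal F_{n,\hat R}(x)\}.$$

By (4), $C_{n,j}\subseteq[-\hat R,\hat R]^N$.

*Step 3: selection.* Write $e(C,E)=\sup_{u\in C}\operatorname{dist}(u,E)$. Call an affine subspace of $\mathbb R^N$ *eligible* if it is the affine hull of points with rational coordinates and meets $(-2\hat R,2\hat R)^N$. Start with $E_N=\mathbb R^N$. For $r=N-1,\dots,0$, choose a level $j\le j_n$ and an eligible $r$-dimensional subspace $E_r\subset E_{r+1}$ such that

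$$\frac1j+e(C_{n,j},E_r) \tag{5}$$

is within $1/n$ of its infimum over all such pairs. The level may be different for each $r$. The last subspace $E_0$ is a point, which we call $\tilde z_n(x)$.

*Step 4: the function value.* Obtain $z_n(x)$ from $\tilde z_n(x)$ by replacing the coordinate with index $\alpha=0$ by

$$\bar m_n(x)=\frac{\sum_{i=1}^nK_{j_n}(X_i-x)\,Y_i}{\sum_{i=1}^nK_{j_n}(X_i-x)}.$$

*Remark 1.* In Step 3 we take the first suitable pair in a fixed enumeration. For fixed $\hat R$, the quantity (5) is upper semicontinuous in $x$ and the data. Therefore $z_n$ is jointly measurable.

We need no global smoothness of $m$. Let $G$ be the open set of points having a neighbourhood on which $m$ agrees $\mu$-a.e. with some $f\in W$. For admissible $\mathcal D$ we define $\mathcal Dm=\mathcal Df$ on that neighbourhood.

This is unambiguous, because (3) is local. Indeed, let $f\in W$ vanish $\mu$-a.e. on an open set $O$, and let $\chi\in C_c^\infty(O)$. Then $\mathcal D(\chi f)=0$ by (3), and $\mathcal D((1-\chi)f)=0$ on the interior of $\{\chi=1\}$ by (1). Hence

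$$\mathcal Df=0\quad\mu\text{-a.e. on }O. \tag{6}$$

**Theorem 1.** *For every distribution of $(X,Y)$ with $EY^2<\infty$, the following statements hold with probability one.*

(a) $\int|z_{n,0}-m|^2\,d\mu\to0$.

(b) *For every operator $\mathcal D=a\cdot J$ that is admissible under $\mu$,*

$$a(x)\cdot z_n(x)\to\mathcal Dm(x)\qquad\text{for }\mu\text{-almost all }x\in G.$$

(c) *If $m$ has a version in $W$, then $\int|a\cdot z_n-\mathcal Dm|^2\,d\mu\to0$ for every such operator.*

Next we combine the polynomials $P_{n,t}(x)=\sum_\alpha z_{n,\alpha}(t)(x-t)^\alpha/\alpha!$ into one spline, using two nested grids. Let $U$ be uniform on $[0,1]^d$ and independent of the data. For $l\in\mathbb Z^d$ put $t_l=U+\lfloor l/n^2\rfloor/n$, with the floor taken in each coordinate. Define

$$m_n(x)=\sum_{l\in\mathbb Z^d}B\big(n^3(x-U)-l\big)\,P_{n,t_l}(x). \tag{7}$$

This is a compactly supported piecewise polynomial of class $C^{k+1}$.

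**Theorem 2.** *The splines $m_n$ are strongly universally consistent. Moreover, for every distribution with $EY^2<\infty$, with probability one, every admissible operator satisfies*

$$\mathcal Dm_n(x)\to\mathcal Dm(x)\qquad\text{for }\mu\text{-almost all }x\in G.$$

*Remark 2.* The estimators depend only on $k$ and $d$. We make no claim about rates or fast computation. Convergence of derivatives in $L_2(\mu)$ is asserted for $z_n$, but not for the splines (7).

## 3. DERIVATIVES THAT CANNOT BE ESTIMATED

In this section $Y=m(X)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. We use the weak loss $\rho(u,v)=\int\min\{1,|u-v|\}\,d\mu$.

If (2) holds and (3) fails, two functions in $W$ give the same distribution of the data but different values of $\mathcal Dm$. Consistent estimation is then impossible. If (2) fails, one might hope to extend $\mathcal D$ to $W$ in some other way. The next theorem shows that no extension can be estimated.

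**Theorem 3.** *Suppose that $\mathcal D$ is not well defined under $\mu$. Let $T_n$ be estimators, which may depend on $\mu$ and $\mathcal D$, such that $E\rho(T_n,\mathcal Dm)\to0$ for every $m\in W\cap C^k$. Then there is an $m\in W$ for which no function $u$ satisfies $E\rho(T_n,u)\to0$.*

Thus a derivative can be estimated consistently over $W$ with known design if and only if it is admissible. By Theorem 1, this is the case if and only if the single estimator $z_n$ estimates it consistently.

This equivalence is not a general principle. It fails for continuously differentiable functions.

Let $d=2$. Let $\mathcal M$ be the class of discrete laws $\mu$ with $\mu(\{0\})\ge1/2$ that have atoms converging to $0$ along each of two linearly independent rays. Let $C_b^1$ be the class of bounded $C^1$ functions with bounded gradient.

**Theorem 4.** *For every $\mu\in\mathcal M$ there is an estimator that converges in probability to $\nabla m(0)$ for all $m\in C_b^1$. No estimator converges in probability to $\partial_2m(0)$ for all $\mu\in\mathcal M$ and all $m\in C_b^1$.*

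## 4. PRELIMINARIES TO THE PROOFS

We will see that $C_{n,j}$ approaches a set $C_j$ as $n\to\infty$, and that $C_j$ becomes thin in the admissible directions as $j\to\infty$. Neither speed is known, and neither are the directions. The first lemma shows that Step 3 succeeds nevertheless.

**Lemma 1.** *Let $C_j$ $(j\in\mathbb N)$ and $C_{n,j}$ $(j\le j_n)$ be nonempty compact subsets of $[-R,R]^N$ such that*

$$\max_{j\le j_n}e(C_j,C_{n,j})\to0,\qquad e(C_{n,j},C_j)\to0\ \text{ for each fixed }j. \tag{8}$$

*Let $\tilde z_n$ be produced by Step 3 with $\hat R=R$. Then, for all $a\in\mathbb R^N$ and $b\in\mathbb R$,*

$$\sup_{u\in C_j}|a\cdot u-b|\to0\quad(j\to\infty)\qquad\Longrightarrow\qquad a\cdot\tilde z_n\to b\quad(n\to\infty).$$

*Proof.* Let $\mathcal A$ be the family of Hausdorff limits of subsequences of $(C_j)$. It is nonempty, and $a\cdot u=b$ on each of its members.

Denote the selected subspaces by $E_r^n$. They all meet a fixed bounded cube. Hence every subsequence has a further subsequence along which $E_r^n$ converges to an $r$-dimensional affine subspace $E_r$, for each $r$. The limits are nested, and $E_0=\{z\}$ with $z=\lim\tilde z_n$. It suffices to prove $a\cdot z=b$.

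Let $r$ be the smallest index such that $E_r$ contains some $A\in\mathcal A$. It exists because $E_N=\mathbb R^N$. We claim that $E_r$ is the affine hull of $A$.

Suppose not. Then $r\ge1$, and $A\subseteq E'\subset E_r$ for an affine subspace $E'$ of dimension $r-1$. Approximate $r$ points spanning $E'$ by rational points of $E_r^n$. This gives subspaces $E_n'\subset E_r^n$ converging to $E'$. They are eligible for large $n$, since $A\subseteq[-R,R]^N$. For each fixed $j$, the second part of (8) gives

$$\limsup_n\Big(\frac1j+e(C_{n,j},E_n')\Big)\le\frac1j+e(C_j,A).$$

The right side is arbitrarily small for suitable $j$. So the infimum of (5) in the choice of $E_{r-1}^n$ tends to zero. The level $j(n)$ selected in that step therefore satisfies

$$j(n)\to\infty,\qquad e(C_{n,j(n)},E_{r-1}^n)\to0.$$

By the first part of (8), $e(C_{j(n)},E_{r-1}^n)\to0$ as well. A Hausdorff limit of a subsequence of $(C_{j(n)})$ is then a member of $\mathcal A$ contained in $E_{r-1}$. This contradicts the choice of $r$ and proves the claim.

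It follows that $a\cdot u=b$ on all of $E_r$, which contains $z$. ∎

For $u\in L_1(\mu)$ and $f\in W$ define

$$A_ju(x)=\frac{\int K_j(y-x)u(y)\,\mu(dy)}{\int K_j(y-x)\,\mu(dy)},\qquad\Lambda_jf=A_j\big(J(Q_jf)\big).$$

For a finite measure $\nu$, we write $d\nu/d\mu$ for the density of its absolutely continuous part.

**Lemma 2.** *Let $\nu$ be a finite measure and $u\in L_1(\mu)$. For $\mu$-almost all $x$ and all $\eta>0$,*

$$\frac{\int K_j(y-x)\,\nu(dy)}{\int K_j(y-x)\,\mu(dy)}\to\frac{d\nu}{d\mu}(x), \tag{9}$$

$$A_j(|u-u(x)|)(x)\to0,\qquad A_j\big(I_{\mathbb R^d\setminus S(x,\eta)}\big)(x)\to0. \tag{10}$$

*If $u\in L_2(\mu)$, then $\sup_j|A_ju|\in L_2(\mu)$.*

*Proof.* Write $K_j(y)=\int I_{\{|y|\le r\}}\,\kappa_j(dr)$, where $\kappa_j$ is a probability measure on $(0,\infty)$. It satisfies $\kappa_j([\eta,\infty))\le(h_j/\eta)^{2d}$.

Apply Lemma 5 of the Appendix to Lebesgue measure. For $\mu$-almost all $x$ it gives $\mu(S(x,r))\ge c(x)r^d$ for $r\le1$, with $c(x)>0$. The denominator in (9) is then at least $2^{-d}c(x)h_j^d$. So radii $r\ge\eta$ contribute $o(1)$ to the ratios. This proves the second part of (10), and (9) follows from Lemma 5.

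Applying (9) to the measures $|u-q|\,d\mu$ with rational $q$ gives the first part of (10). Finally, $A_ju(x)$ is a weighted mean of averages of $u$ over balls centred at $x$. The last assertion therefore follows from the maximal inequality in Lemma 5. ∎

Condition (2) is qualitative. The next lemma shows that it still controls local averages at the prescribed scales $h_j$ and $\delta_j$, uniformly over $W(1)$.

**Lemma 3.** *If $\mathcal D=a\cdot J$ is well defined under $\mu$, then for $\mu$-almost all $x$,*

$$\sup_{f\in W(1)}\big|a(x)\cdot\Lambda_jf(x)-A_j(\mathcal Df)(x)\big|\to0. \tag{11}$$

*Proof.* For every $\epsilon>0$ there is $c_\epsilon<\infty$ such that

$$\Big|\int\mathcal Dg\,d\mu\Big|\le\epsilon\|g\|+c_\epsilon\|g\|_\infty\qquad(g\in W\cap C^k).$$

Otherwise we could find $g_i$ with $\|g_i\|=1$, $\|g_i\|_\infty\to0$ and $|\int\mathcal Dg_i\,d\mu|>\epsilon$, contrary to (2).

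Let $C_0^k$ be the space of $g\in C^k$ for which $Jg$ vanishes at infinity. Embed it by $g\mapsto(Jg,g)$ into $C_0(\mathbb R^d\times\{1,\dots,N\})\times C_0(\mathbb R^d)$, normed by $\epsilon\|u\|_\infty+c_\epsilon\|v\|_\infty$. The Hahn–Banach and Riesz theorems give finite positive measures $\nu_\epsilon,\sigma_\epsilon$ on $\mathbb R^d$ with $\nu_\epsilon(\mathbb R^d)\le\epsilon$ and

$$\Big|\int\mathcal Dg\,d\mu\Big|\le\int|Jg|_\infty\,d\nu_\epsilon+\int|g|\,d\sigma_\epsilon\qquad(g\in C_0^k). \tag{12}$$

Fix $x$, $f\in W(1)$ and $l>j$. Put $v=Q_jf-Q_lf$ and $K=K_j(\cdot-x)$. By (4), $\|v\|\le2$, and the derivatives of $v$ of order less than $k$ are bounded by $c\delta_j$. Also $|\partial^\beta K|\le c\,h_j^{-|\beta|}K$ for $|\beta|\le k$. The Leibniz rule gives

$$|J(Kv)-K\,Jv|_\infty\le c\,h_j^{-k}\delta_jK=c\,h_jK.$$

Now apply (12) to $g=Kv\in C_0^k$:

$$\Big|\int K\,\mathcal Dv\,d\mu\Big|\le c\int K\,d\nu_\epsilon+c\,\delta_j\int K\,d\sigma_\epsilon+c\,h_j\int K\,d\mu.$$

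Here $c$ depends only on $d$, $k$ and the bound on $a$. Let $l\to\infty$, so that $\mathcal Dv\to\mathcal DQ_jf-\mathcal Df$ weakly. Divide by $\int K\,d\mu$ and use (9). For $\mu$-almost all $x$ we get

$$\limsup_j\sup_{f\in W(1)}|A_j(\mathcal DQ_jf-\mathcal Df)(x)|\le c\,\frac{d\nu_\epsilon}{d\mu}(x).$$

The right side has integral at most $c\epsilon$. Its infimum over $\epsilon=1,1/2,1/3,\dots$ therefore vanishes $\mu$-a.e. Finally,

$$|a(x)\cdot\Lambda_jf(x)-A_j(\mathcal DQ_jf)(x)|\le\sum_\alpha A_j(|a_\alpha-a_\alpha(x)|)(x),$$

and this tends to zero $\mu$-a.e. by (10). ∎

The last lemma contains the only probabilistic argument needed for Theorem 1. Put

$$\ell_R(f,x)=\int\Big(\frac1R-|y-x|\Big)_+|f(y)-m(y)|^2\,\mu(dy).$$

**Lemma 4.** *With probability one, for every $c_0>0$, the quantities*

$$L_{n,R}(f,x')-L_{n,R}(g,x')-\ell_R(f,x)+\ell_R(g,x),$$

$$\Lambda_{n,j}f(x')-\Lambda_jf(x),\qquad\bar m_n(x')-A_{j_n}m(x)$$

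*are $o(\tau_n)$, uniformly over $|x'|\le\ln n$, $|x-x'|\le c_0/n$, $j\le j_n$, $R\le R_n$ and $f,g\in W(R_n)$.*

*Proof.* Let $\mathcal U$ be the class of functions $u$ with Lipschitz constant at most $1$ and $|u(y)|\le1/(1+|y|)$. We first show that

$$\sup_{u\in\mathcal U}\Big|\frac1n\sum_{i=1}^nY_iu(X_i)-E\,Yu(X)\Big|=O(n^{-\gamma})\quad\text{a.s.} \tag{13}$$

Partition $[-n^\gamma,n^\gamma]^d$ into $O(n^{2d\gamma})$ cubes of side at most $n^{-\gamma}$. Every $u\in\mathcal U$ is uniformly within $cn^{-\gamma}$ of a function that is bounded by $1$, constant on each cube and zero outside the cubes. Replace $u$ by this function. Also replace $Y$ by $Y'=YI_{\{|Y|\le n^{1/4}\}}$, and note that $|Y-Y'|\le n^{-1/4}Y^2$. By the strong law of large numbers, the two replacements cost $O(n^{-\gamma})$.

For each cube $Q$, the empirical mean of $Y'I_Q(X)$ deviates from its expectation by more than $n^{-1/4}\ln n$ with probability at most $2\exp(-(\ln n)^2/2)$, by Hoeffding's inequality. By the Borel–Cantelli lemma, the remaining error is a.s.

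$$O(n^{2d\gamma-1/4}\ln n)=O(n^{-5\gamma/4}\ln n).$$

This proves (13). It also holds with $Y$ replaced by $1$.

In the first quantity of the lemma, the terms containing $Y_i^2$ and $m^2$ cancel. All remaining empirical means in the three quantities are means of $u(X_i)$ or $Y_iu(X_i)$. In each case $u$ is a member of $\mathcal U$ multiplied by a factor bounded by a fixed power of $\ln n$. This follows from (4), from $h_j\ge1/\ln n$, and from

$$K_j(y-x')\le2(1+|x'|)/(1+|y|).$$

Replacing $x'$ by $x$ changes each expectation by at most $1/n$ times a power of $\ln n$. Finally, $\int K_j(y-x)\,\mu(dy)\ge c(\ln n)^{-4d}$ for some $c>0$ and all large $n$. So all three quantities are bounded by $n^{-\gamma}$ times a power of $\ln n$, which is $o(\tau_n)$. ∎

## 5. PROOFS OF THEOREMS 1 AND 2

We work on the event of Lemma 4. It does not depend on $\mathcal D$.

*Proof of Theorem 1(a).* By Lemma 4, $z_{n,0}-A_{j_n}m\to0$ uniformly on $S(0,\ln n)$. By Lemma 2, $z_{n,0}\to m$ $\mu$-a.e., and for large $n$,

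$$|z_{n,0}|\le1+\sup_j|A_jm|\in L_2(\mu).$$

Dominated convergence gives the assertion.

*Proof of Theorem 1(b).* We prove slightly more: for $\mu$-almost all $x\in G$,

$$a(x)\cdot z_n(x_n)\to\mathcal Dm(x)\qquad\text{whenever }|x_n-x|=O(1/n). \tag{14}$$

Fix $x\in G$ and such a sequence. Let $R^*$ be the smallest positive integer for which

$$\mathcal V=\{f\in W(R^*):\ell_{R^*}(f,x)=0\}$$

is nonempty. It exists by the definition of $G$. The set $\mathcal V$ is compact.

We first examine Step 1. For $R<R^*$, compactness gives $\min_{f\in W(R)}\ell_R(f,x)>0$. On the other hand, $\min_{g\in W(R_n)}\ell_R(g,x)\to0$, because $W$ is dense in $L_2(\mu)$. By Lemma 4, $\mathcal F_{n,R}(x_n)$ is empty for large $n$. For $R=R^*$ and large $n$, the same lemma gives

$$\mathcal V\subseteq\mathcal F_{n,R^*}(x_n)\subseteq\{f\in W(R^*):\ell_{R^*}(f,x)\le2\tau_n\}. \tag{15}$$

Hence $\hat R_n(x_n)=R^*$ eventually.

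Next we verify (8) for $C_j=\{\Lambda_jf(x):f\in\mathcal V\}$ and the sets $C_{n,j}$ computed at $x_n$. For fixed $j$, the map $f\mapsto\Lambda_jf(x)$ is continuous on $W(R^*)$ by dominated convergence. So $C_j$ is compact, and similarly so is $C_{n,j}$.

The first part of (8) follows from the first inclusion in (15) and Lemma 4. By the second inclusion, every sequence $f_n\in\mathcal F_{n,R^*}(x_n)$ has all its limit points in $\mathcal V$. Together with compactness, continuity and Lemma 4, this gives the second part of (8).

It remains to show that, for $\mu$-almost all $x\in G$,

$$\sup_{u\in C_j}|a(x)\cdot u-\mathcal Dm(x)|\to0. \tag{16}$$

Cover $G$ by countably many open sets $O_i$ such that $m=f_i$ $\mu$-a.e. on $O_i$, with $f_i\in W$. By (10),

$$A_j(\mathcal Df_i)(x)\to\mathcal Dm(x)\qquad\text{for }\mu\text{-almost all }x\in O_i.$$

For $f\in\mathcal V$, (6) shows that $\mathcal D(f-f_i)$ vanishes $\mu$-a.e. on $O_i\cap\{y:|y-x|<1/R^*\}$. It is also bounded uniformly in $f\in\mathcal V$. The second part of (10) thus gives $A_j(\mathcal Df)(x)\to\mathcal Dm(x)$, uniformly in $f\in\mathcal V$. Now (16) follows from Lemma 3.

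Lemma 1 yields $a(x)\cdot\tilde z_n(x_n)\to\mathcal Dm(x)$. The identity operator is admissible, so in particular $\tilde z_{n,0}(x_n)\to m(x)$. By Lemmas 2 and 4, also $\bar m_n(x_n)\to m(x)$ for $\mu$-almost all $x$. Step 4 therefore changes the vector by $o(1)$, which proves (14).

*Proof of Theorem 1(c).* Let $m\in W(R)$ with $R\in\mathbb N$. Then $G=\mathbb R^d$. By Lemma 4, for large $n$ we have $m\in\mathcal F_{n,R}(x)$ and $|\bar m_n(x)|\le R+1$ for all $|x|\le\ln n$. Hence $|z_n|_\infty\le2R$ everywhere. The assertion follows from (b) by bounded convergence. ∎

*Proof of Theorem 2.* The value $m_n(x)$ is a convex combination of values $P_{n,t_l}(x)$ with $|x-t_l|\le c/n$. The coordinates $z_{n,\alpha}$ with $\alpha\ne0$ are bounded by $2R_n$. Therefore, uniformly for these $x$ and $l$,

$$JP_{n,t_l}(x)=z_n(t_l)+O(R_n/n). \tag{17}$$

By Lemma 4, $m_n(x)-A_{j_n}m(x)\to0$ for every $x$, and $|m_n|\le1+\sup_j|A_jm|$ for large $n$. Consistency follows as in Theorem 1(a).

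Suppose that every coordinate of $n(x-U)$ has distance more than $(k+3)/n^2$ from the integers. Then all terms of (7) that are nonzero near $x$ have the same $t_l$. So $m_n=P_{n,t_l}$ near $x$. For fixed $x$, this condition fails with probability at most $2d(k+3)/n^2$. By the Borel–Cantelli lemma and Fubini's theorem, with probability one it holds eventually for $\mu$-almost all $x$. The second assertion now follows from (14) and (17). ∎

## 6. PROOFS OF THEOREMS 3 AND 4

*Proof of Theorem 3.* Take a sequence $(g_i)$ that violates (2). Along a subsequence, $Jg_i$ converges weakly in $L_2(\mu)$ to some $\zeta$ for which $a\cdot\zeta$ is not $\mu$-a.e. zero. By Mazur's lemma, we may pass to convex combinations of tails and a further subsequence so that $Jg_i\to\zeta$ $\mu$-a.e. We still have $\|g_i\|\le1$ and $\|g_i\|_\infty\to0$. By the Arzelà–Ascoli theorem, the derivatives of $g_i$ of order less than $k$ tend to zero locally uniformly.

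By Egorov's theorem there are a compact set $F$ with $\mu(F)>0$ and a number $b\in(0,1)$ such that $Jg_i\to\zeta$ uniformly on $F$ and $|a\cdot\zeta|\ge2b$ on $F$.

We construct $f_t\in W(5)\cap C^k$ and integers $n_t$, starting from $f_0=0$ and $n_0=1$, such that

$$|Jf_t-s_t\zeta|_\infty\le1-2^{-t}\quad\text{on }F,\qquad s_t=t\bmod2. \tag{18}$$

Given $f_{t-1}$, (18) shows that $|Jf_{t-1}|_\infty<3$ on an open set $O\supset F$. Take $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near $F$. Choose $i$ so large that

$$\|\chi g_i\|\le2,\qquad\|g_i\|_\infty\le2^{-t}/n_{t-1},$$

and that $|Jg_i-\zeta|_\infty\le2^{-t}$ and $|\mathcal Dg_i|\ge b$ on $F$. Set $f_t=f_{t-1}+(-1)^{t-1}\chi g_i$.

Then (18) holds. Also $\|f_t\|\le5$, since nothing changes outside $O$. Moreover,

$$\rho(\mathcal Df_t,\mathcal Df_{t-1})\ge b\,\mu(F). \tag{19}$$

Choose $n_t>n_{t-1}$ such that $E\rho(T_{n_t},\mathcal Df_t)\le2^{-t}$ when the regression function is $f_t$.

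The $f_t$ converge uniformly to some $m\in W(5)$, with $\|m-f_t\|_\infty\le2^{-t}/n_t$. The laws of $n_t$ observations under $m$ and under $f_t$ thus differ by at most $2^{-t}$ in total variation. Under $m$ we obtain $E\rho(T_{n_t},\mathcal Df_t)\le2^{1-t}$. If $E\rho(T_n,u)\to0$, then $\rho(\mathcal Df_t,u)\to0$, which contradicts (19). ∎

*Proof of Theorem 4.* Suppose first that $\mu$ is known. On each of the two rays choose atoms $v_n\to0$ so slowly that $n\mu(\{v_n\})|v_n|^2\to\infty$. Take the difference of the mean responses at $v_n$ and at $0$, and divide it by $|v_n|$. This converges in probability to the directional derivative along the ray. The two directional derivatives determine $\nabla m(0)$.

Now assume that $T_n\to\partial_2m(0)$ in probability for all $\mu\in\mathcal M$ and $m\in C_b^1$. Fix a smooth $\chi$ that equals $1$ on $S(0,1/2)$ and vanishes outside $S(0,1)$. We construct finitely supported laws $\mu_t$ and functions $f_t\in C_b^1$ that vanish near $0$. Start with the unit mass at $0$, $f_0=0$ and $n_0=1$.

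At stage $t$, choose $r\le2^{-t}$ such that $f_{t-1}=0$ on $S(0,r)$ and $\mu_{t-1}$ has no nonzero atom there. Put $\theta=2^{-t}$, $\epsilon_t=2^{-t-3}/n_{t-1}$ and

$$u_i=4^{-i}r\,(1,\theta)\quad(i\ge1\text{ odd}),\qquad u_i=4^{-i}r\,(1,0)\quad(i\ge2\text{ even}).$$

Obtain $\mu'$ from $\mu_{t-1}$ by moving mass $\epsilon_t2^{-i}$ from $0$ to each $u_i$. Let $g(x)=f_{t-1}(x)+x_2\chi(x/r)$. Then $\mu'\in\mathcal M$ and $\partial_2g(0)=1$. So there is $n_t>n_{t-1}$ such that $P(T_{n_t}>1/2)\ge3/4$ under $(\mu',g)$.

Choose $I$ with $\epsilon_t2^{-I}\le1/(8n_t)$. Obtain $\mu_t$ from $\mu'$ by moving the mass of the $u_i$ with $i>I$, in equal parts, to the points $4^{-I-1}r(1,0)$ and $4^{-I-1}r(0,1)$. Set

$$f_t(x)=f_{t-1}(x)+\sum_{i\le I,\ i\text{ odd}}\theta\,4^{-i}r\,\chi\Big(\frac{2(x-u_i)}{4^{-i}r}\Big).$$

The summands have disjoint supports in $S(0,r)\setminus\{0\}$. Hence $f_t$ vanishes near $0$, and $f_t-f_{t-1}$ has $C^1$ norm at most $c2^{-t}$. Furthermore, $f_t=g$ at $u_1,\dots,u_I$, and $f_t=g=f_{t-1}$ at the atoms of $\mu_{t-1}$.

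Consider the law of one observation under $(\mu_t,f_t)$. In total variation it is within $1/(8n_t)$ of the law under $(\mu',g)$, and within $\epsilon_t$ of the law under $(\mu_{t-1},f_{t-1})$.

Thus $\mu_t\to\mu$ in total variation and $f_t\to m$ in $C_b^1$. The limit $\mu$ has mass at least $7/8$ at $0$, and atoms converging to $0$ along both axes. So $\mu\in\mathcal M$. Also $\nabla m(0)=0$. But under $(\mu,m)$, for every $t$,

$$P(T_{n_t}>1/2)\ge\frac34-\frac18-n_t\sum_{s>t}\epsilon_s\ge\frac12.$$

This is a contradiction. ∎

## APPENDIX

### A. Verification of the Examples

*Example 1.* Let $g_i$ be as in (2). For each $z$, the functions $g_i(\Psi(\cdot,z))$ tend to zero uniformly, and their derivatives up to order $k$ are uniformly bounded. These derivatives therefore tend to zero weak-$*$ in $L_\infty$ of Lebesgue measure. Integrate them against $w$ times the conditional density, and then over $z$. Dominated convergence gives (2).

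The same argument shows that, for $f\in W$, $\mathcal Df$ is the weak derivative of $f(\Psi(\cdot,z))$. The derivative of a locally Lipschitz function vanishes Lebesgue-a.e. on its zero set. Applying this $|\beta|$ times gives (3). The statement on mixtures holds because $\mu$ and $\mu'$ are equivalent on $\{d\mu'/d\mu>0\}$.

*Example 2.* For $g_i$ as in (2), the functions $\partial_2g_i(\cdot,0)$ tend to zero uniformly on $[0,1]$ and have uniformly bounded derivatives. This gives (2), and on the segment $\mathcal Df$ is the derivative of the Lipschitz function $\partial_2f(\cdot,0)$. Without the atoms, a function equal to $x_1x_2$ near the segment violates (3).

With the atoms, let $f=0$ $\mu$-a.e. By Rolle's theorem, $\partial_2f$ has a zero between each atom and its projection onto the segment. By continuity, $\partial_2f=0$ on the segment, and (3) follows.

*Example 3.* Let the binary digits of the two coordinates of $X$ be independent. All are fair, except that digit number $t^2$ equals $1$ with probability $3/4$, in the first coordinate for odd $t$ and in the second for even $t$. Both marginals are non-atomic with support $[0,1]$. They are singular by the strong law of large numbers.

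Let $k=1$. By singularity there are $\varphi_i\in C^1(\mathbb R)$ with $0\le\varphi_i'\le1$ and $\|\varphi_i\|_\infty\to0$, such that $\varphi_i'\to1$ in $L_1$ of the first marginal. Testing (2) with $g_i(x)=\varphi_i(x_1)$ forces $a_1=0$ $\mu$-a.e. In the same way, $a_2=0$ $\mu$-a.e.

Let $k=2$ and $\mathcal D=\partial_1\partial_2$. Let $\mu_t$ be the law obtained when only the first $t$ exceptional digits are biased. Each $\mu_t$ has a density, and $\mu_t\to\mu$ weakly. For odd $t$, the density of $\mu_t-\mu_{t-1}$ has the form $\Delta(x_1)q(x_2)$.

Here $q$ is a probability density that is constant on dyadic intervals of length $2^{-(t-1)^2}$. Its total variation is thus at most $2\cdot2^{(t-1)^2}$. The function $\Delta$ satisfies $\int|\Delta|\le2$ and has integral zero over each dyadic interval of length $2^{1-t^2}$. Its compactly supported primitive $\Theta$ thus satisfies $\int|\Theta|\le2^{2-t^2}$. Two integrations by parts give, for $g\in W\cap C^2$,

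$$\Big|\int\mathcal Dg\,d(\mu_t-\mu_{t-1})\Big|=\Big|\iint\partial_1^2g(x)\,\Theta(x_1)\,dx_1\,dq(x_2)\Big|\le16\cdot4^{-t}\|g\|.$$

The same bound holds for even $t$, with the coordinates exchanged. Summing, we get $|\int\mathcal Dg\,d(\mu-\mu_t)|\le c\,4^{-t}\|g\|$. By Example 1 applied to $\mu_t$, this gives (2) for $w=1$.

For $w\in C_c^\infty$, apply this result to a constant multiple of $wg_i$, and note that $\mathcal D(wg_i)-w\mathcal Dg_i\to0$ uniformly. Such $w$ are dense in $L_1(\mu)$, so (2) holds. Finally, if $f\in W$ vanishes $\mu$-a.e., it vanishes on the open unit square, which has full measure. Hence (3) holds.

### B. Differentiation of Measures

**Lemma 5** (Besicovitch; see Mattila (1995), Chapter 2). *Let $\mu$ and $\nu$ be Radon measures on $\mathbb R^d$. For $\mu$-almost all $x$, the ratio $\nu(S(x,r))/\mu(S(x,r))$ tends to the finite limit $(d\nu/d\mu)(x)$ as $r\to0$. If $u\in L_2(\mu)$, then*

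$$x\mapsto\sup_{r>0}\frac1{\mu(S(x,r))}\int_{S(x,r)}|u|\,d\mu$$

*belongs to $L_2(\mu)$.*
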